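# How often must Pandora change her mind?

Claude

*Autonomous unpublished manuscript*

## Abstract

Olszewski and Weber extended Weitzman's search problem by letting the utility depend on every prize discovered. Their assumptions make the utility *rank-separable*: a sum of functions of the best prize, the second best, and so on. Their Pandora's rule is optimal for all boxes only if every prize but the best is valued alike.

We show that simple policies are nevertheless nearly optimal for every rank-separable utility. With independent, finitely supported prizes, a fraction $1-\epsilon$ of the optimal payoff, net of costs, can be earned by following a list of boxes and rewriting it $O(\epsilon^{-7})$ times. This bound does not depend on the utility, the costs, the distributions or the number of boxes. Order $\epsilon^{-1/3}$ rewritings can be necessary.

We also give a polynomial-time approximation scheme under a doubling condition, which holds for convex rank weights and for utilities with a bounded number of tiers. Without the condition we obtain, in polynomial time, an error of $\epsilon$ times the gross utility of an optimal policy. The results allow several ways of opening each box, and so also cover search without recall.

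## 1 Search when every prize counts

### 1.1 From the best prize to all prizes

In Weitzman's problem [17], Pandora faces $n$ closed boxes holding independent random prizes. She pays to open them one at a time and keeps the best prize she sees. It is optimal to sort the boxes once and work down the list until a prize is good enough.

Olszewski and Weber [14] observed that many searchers, such as a student sampling courses, gain something from everything they try. They replaced the best prize by a utility $u$ of all the prizes found. Their Assumption 1 asks, in the main, that $u$ be symmetric, nondecreasing and submodular. Their Assumption 2 asks that the benefit of a prize not depend on the size of the prizes above it. By their Lemma 2, such a utility has the following form.

**Definition 1.** A utility is *rank-separable* if, for prizes $x_1\ge x_2\ge\cdots\ge0$,
$$u(x)=\sum_\ell f_\ell(x_\ell),$$
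where $f_\ell(0)=0$ and both $f_\ell$ and $f_\ell-f_{\ell+1}$ are nondecreasing.

They proved that their generalized Pandora's rule is optimal for all costs and distributions only if $f_2=f_3=\cdots$. For other utilities their optimality theorem needs a hypothesis, ORD, that no discovery ever alters the ordering of the reservation values. Index rules are also known for the sum of the $k$ best prizes [13, 16] and for bundles with gross substitutes [7]. None of these results solves the problem for arbitrary boxes even when $u=x_1+x_2/2$.

**Question 1.** *For a rank-separable utility and arbitrary boxes, how complicated must a nearly optimal policy be, and can one be computed?*

### 1.2 Methods, lists and revisions

We work in a wider model. Box $i$ has a finite set $\mathcal A_i$ of *methods*. Using method $a$ costs $c_a\ge0$ and yields a nonnegative prize with a known, finitely supported distribution, independently of the past. At most one method of each box may be used. The model of [14] has one method per box.

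The *payoff* of a policy is its expected utility less its expected cost. We write $\mathrm{OPT}$ for the greatest payoff of any adaptive policy.

**Definition 2.** A policy with *at most $R$ revisions* begins with an ordered list of methods and uses them in turn. After seeing a prize it may replace the rest of the list by any other list, possibly empty. It does this at most $R$ times, and it stops when its list is exhausted.

Skipping a box counts as a revision, and so does stopping early. Weitzman's rule makes at most one revision.

### 1.3 A regularity condition

The next condition is needed only for computation. Let
$$T_k(x)=\sum_{\ell\le k}\,[f_\ell(x)-f_{k+1}(x)].$$
This is the amount by which $k$ prizes of size $x$ exceed $k$ times the value of one more.

**Definition 3.** For $\Gamma\ge1$, a rank-separable utility is *$(\Gamma,d)$-regular* if $\Gamma T_k-T_{2k}$ is a nondecreasing function for all but at most $d$ of the numbers $k=1,2,4,8,\dots$.

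**Example 1.**

(a) Suppose $f_k\ne f_{k+1}$ for at most $d$ ranks $k$, so that the ranks form at most $d+1$ tiers of any sizes. Then $u$ is $(1,d)$-regular, since $T_{2k}=T_k$ unless one of those ranks lies in $(k,2k]$.

(b) Suppose $f_\ell(x)=\beta_\ell x$, where the weights are nonnegative, nonincreasing and convex in $\ell$. Geometric weights and $\beta_\ell=1/\ell$ are examples. Then $T_k(x)=x\sum_{\ell\le k}\ell(\beta_\ell-\beta_{\ell+1})$. The differences are nonincreasing, so $u$ is $(4,0)$-regular.

(c) The sum of a $(\Gamma,d)$-regular and a $(\Gamma,d')$-regular utility is $(\Gamma,d+d')$-regular.

In Section 2 we show that $O(\epsilon^{-7})$ revisions suffice to earn $(1-\epsilon)\mathrm{OPT}$ for every rank-separable utility. In Section 3 we show that a power of $1/\epsilon$ is unavoidable. In Section 4 we compute nearly optimal policies in polynomial time for regular utilities, and obtain a weaker guarantee for the others.

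The closest earlier results concern the best prize or the unweighted sum of the $k$ best. Fu, Li and Xu [10] gave approximation schemes, for constant $k$, for search without recall and for costless search with a limit on openings. Segev and Singla [15] gave faster schemes for several such problems. For optional inspection [8], schemes were found by Fu, Li and Liu [9] and Beyhaghi and Cai [3] when $k=1$, and by Beyhaghi, Han and Luqman [4] for every $k$. The existence of a polynomial-time scheme for each problem just named follows from our Theorem 3.

Two difficulties arise together in our setting. Arbitrarily many ranks may matter, each in a different way. Also, the payoff may be an arbitrarily small difference between a large utility and a large cost, so a small relative error in the utility can destroy it.

Several of our tools are borrowed. Cutting a decision tree into blocks is due to Bhalgat, Goel and Khanna [5] and was developed in [10]. Treating small capacities exactly and large ones in expectation appears in Anari et al. [1]. The proof of Lemma 1 is in the style of contention resolution [6]. Limited adaptivity has been studied for other problems in [2, 11].

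## 2 Sufficiency of few revisions

### 2.1 A normal form

Let $0=\theta_0<\theta_1<\dots<\theta_m$ include all possible prizes. We identify the prize $\theta_j$ with its *level* $j$. For $j\ge1$, let $p_a(j)$ be the probability that method $a$ yields level at least $j$. Let $N(j)$ count the discovered prizes of level at least $j$.

Put $\Delta_{j\ell}=f_\ell(\theta_j)-f_\ell(\theta_{j-1})$. Let $w_{jk}=\Delta_{jk}-\Delta_{j,k+1}\ge0$ for $1\le k<n$, and $w_{jk}=0$ for $k\ge n$. Then
$$u=\sum_j\Delta_{jn}N(j)+\sum_{j,k}w_{jk}\min\{N(j),k\}.\tag{1}$$
In expectation the first sum can be absorbed into the costs, by setting $c'_a=c_a-\sum_j\Delta_{jn}p_a(j)$.

Let $z\ge0$ satisfy $\sum_{a\in\mathcal A_i}z_a\le1$ for each $i$, and put $\mu=\sum_az_ap_a$. Define
$$U=\max_z\ \min_{0\le\alpha_{jk}\le1}\ \Big\{\sum_{j,k}w_{jk}\,[\alpha_{jk}k+(1-\alpha_{jk})\mu(j)]-\sum_ac'_az_a\Big\}.$$
Linear programming gives a saddle point $(z,\alpha)$. Put
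$$\gamma_{jk}=\alpha_{jk}w_{jk},\qquad\omega_{jk}=w_{jk}-\gamma_{jk},\qquad b_a=\sum_{j,k}\omega_{jk}p_a(j)-c'_a .$$
Write $b^+=\max\{b,0\}$ and $b^-=\max\{-b,0\}$. Then
$$U=\sum_i\max_{a\in\mathcal A_i}b_a^++\sum_{j,k}k\gamma_{jk}.\tag{2}$$
If $S$ is the set of methods used, the payoff of any policy is
$$E\Big[\sum_{a\in S}b_a+\sum_{j,k}\gamma_{jk}\min\{N(j),k\}-\sum_{j,k}\omega_{jk}(N(j)-k)^+\Big].\tag{3}$$

The lemmas of this section are proved in Appendices A–D.

**Lemma 1.** $U/11\le\mathrm{OPT}\le U$.

If $U=0$ it is optimal to open nothing. Otherwise we rescale so that $U=1$, and it is enough to control additive errors. Fix $\epsilon\le10^{-3}$ such that $M=1/\epsilon$ is an integer. Put
$$\lambda=1-\epsilon,\quad K=\lceil8\epsilon^{-2}\ln(64\epsilon^{-5})\rceil,\quad L=K^2M(M+1)+1,\quad Q=LM .$$

Scan the levels $1,\dots,m$ upwards and divide them into *cells*. Close a cell as soon as the sum of its weights $w_{jk}$ with $k\le K$ reaches $\epsilon/K$, and close the last cell at $m$. Let $\bar j$ be the top level of the cell containing $j$, and let $J$ be the set of top levels. Define
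$$\begin{aligned}
G_0&=\sum_{a\in S}b_a^++\sum_{j,\,k\le K}\gamma_{jk}\min\{N(\bar j),k\},\\
H_0&=\sum_{a\in S}b_a^-+\sum_{j,\,k\le K}\omega_{jk}\,[N(j)-\min\{N(\bar j),k\}],\\
G_1(x)&=\sum_{j,\,k>K}\gamma_{jk}\min\{x(j),k\},\qquad H_1(x)=\sum_{j,\,k>K}\omega_{jk}(x(j)-k)^+ .
\end{aligned}$$
These four quantities are nonnegative, and none decreases when more boxes are opened or $x$ increases. By (2), $G_0+G_1(x)\le1$ always. We write $\bar H=\min\{H_1,M\}$.

The expression inside (3) exceeds $G_0-H_0+G_1(N)-H_1(N)$ by
$$\sum_{j,\,k\le K}w_{jk}\,[\min\{N(j),k\}-\min\{N(\bar j),k\}].$$
The bracket counts those of the $k$ best prizes that lie in $[j,\bar j)$. So only the $K$ best prizes contribute, and each contributes at most $\epsilon/K$. Hence
$$0\le\text{payoff}-E[G_0-H_0+G_1(N)-H_1(N)]\le\epsilon.\tag{4}$$

### 2.2 What Pandora needs to remember

A *rounded prize* is a prize rounded down to $J\cup\{0\}$. The *state* $s=(s_1\ge\dots\ge s_K)$ lists the $K$ best rounded prizes, padded with zeros. If method $a$ is used in state $s$, the expected increments of $G_0$ and $H_0$ are
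$$\begin{aligned}
g_a(s)&=b_a^++\sum_{j,\,k\le K}\gamma_{jk}\,p_a(\bar j)\mathbf 1[s_k<\bar j],\\
h_a(s)&=b_a^-+\sum_{j,\,k\le K}\omega_{jk}\big(p_a(j)-p_a(\bar j)\mathbf 1[s_k<\bar j]\big).
\end{aligned}$$
Thus $g_a$ is nonincreasing in $s$ and $h_a$ is nondecreasing.

The state changes exactly when the rounded prize exceeds $s_K$. Let $q_a(s)$ be the probability of this. Then
$$p_a(\bar j)\mathbf 1[s_k<\bar j]\le q_a(s),\qquad g_a(s)\le b_a^++q_a(s).\tag{5}$$

A *run* is a sequence of steps, each consisting of a method and the state in which it is used. Let $g,h,q,\Lambda$ be the sums of $g_a(s),h_a(s),q_a(s),p_a$ over its steps. For $\rho\in\{1,3\}$ define
$$\Psi_\rho=g-h+G_1(\Lambda)-\bar H(\lambda^\rho\Lambda).$$
For any policy, $Eg=EG_0$ and $Eh=EH_0$.

In $\Psi_\rho$ the random counts $N$ have been replaced by $\Lambda$, which depends only on the methods used. The next lemma justifies this, however large the weights $\omega_{jk}$ may be. A *profile* is a nonincreasing function from $\{1,\dots,m\}$ to $[0,1]$.

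**Lemma 2.** *Let $V_t,V'_t$ be finite sequences of random profiles, adapted to a filtration $(\mathcal F_t)$, with sums $V,V'$. Suppose $E[V'_t\mid\mathcal F_{t-1}]\le\lambda E[V_t\mid\mathcal F_{t-1}]$ for all $t$. Then*
$$EG_1(V')\le EG_1(V)+\epsilon,\qquad E\bar H(V'+1)\le E\bar H(V)+\epsilon,$$
*where $1$ is added to every coordinate.*

We often combine this with $G_1(cx)\ge cG_1(x)$ for $0\le c\le1$, which holds by concavity.

**Lemma 3.** *There is a deterministic policy whose decisions depend only on the history of states and which has $E\Psi_1\ge\mathrm{OPT}-9\epsilon$. Each of its runs has at most $L$ changes of state and satisfies*
$$q\le Q,\qquad h\le M,\qquad H_1(\lambda\Lambda)\le M.\tag{6}$$

We call this policy the *skeleton*.

**Lemma 4.** *Let a possibly randomized policy have $E\Psi_\rho\ge0$. Simulate it, but really use each method it requests only with probability $\lambda^{\rho+1}$, independently. Otherwise draw an imaginary prize from that method's distribution. Stop for good if the real counts $N'$ ever satisfy $H_1(N'+1)>M$. The resulting payoff is at least $E\Psi_\rho-9\epsilon$.*

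**Theorem 1.** *There is an absolute constant $C$ with the following property. For every rank-separable utility, every collection of boxes as in Section 1.2 and every $\epsilon\in(0,1)$, some deterministic policy with at most $C\epsilon^{-7}$ revisions has payoff at least $(1-\epsilon)\mathrm{OPT}$.*

*Proof.* Apply Lemma 4 to the skeleton. By Lemma 1 the payoff is at least $\mathrm{OPT}-18\epsilon\ge(1-198\epsilon)\mathrm{OPT}$. Draw all the coins and imaginary prizes in advance, and fix an outcome for which the payoff is at least its average.

At any time, take as the list those methods that would really be used if no further real prize changed the simulated state. This list must be rewritten only when a real prize does change that state, or when the stopping test of Lemma 4 is met. So there are at most $L+1=O(\epsilon^{-6}\ln^2(1/\epsilon))$ revisions. Rescaling $\epsilon$ completes the proof. ∎

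## 3 Necessity of many revisions

**Theorem 2.** *Let $r\ge2$ be an integer and $\epsilon<1/(r(r+1)^2)$. There is an instance with a rank-separable utility and one method per box in which a payoff of $(1-\epsilon)\mathrm{OPT}$ cannot be earned with at most $R$ revisions unless $R\ge r/4-1$.*

*Proof.* Take $r$ large groups of boxes. A box in group $t$ costs $t/r$. It holds the prize $t$ with probability $1/r$ and is otherwise empty. Let $f_\ell(x)=2\min\{x,(r+1-\ell)^+\}$.

Then $u=2\sum_{j=1}^r\min\{N(j),r+1-j\}$, and the expected cost is $E\sum_jN(j)$. The payoff is therefore
$$\frac{r(r+1)}2-E\sum_{j=1}^r|N(j)-(r+1-j)|.$$
The sum is zero if exactly one nonzero prize is found in each group, an outcome we call *perfect*. Otherwise it is at least one. As the groups grow, $\mathrm{OPT}$ tends to $r(r+1)/2$. So for large groups a policy earning $(1-\epsilon)\mathrm{OPT}$ is imperfect with probability $\delta\le1/(2r+2)$.

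Call an opening *redundant* if its group has already produced a nonzero prize. The first redundant opening makes the outcome imperfect with probability at least $1/r$. So such an opening occurs with probability at most $r\delta$.

Let $\tau$ count the openings before the first redundant one, or all openings if there is none. The expected number of nonzero prizes among them is $E\tau/r$, and it is at least $r(1-\delta-r\delta)\ge r/2$. Hence $E\tau\ge r^2/2$.

Now consider one list at the moment it is written. Call an entry a *repeat* if an earlier entry of the list belongs to the same group. At most $r$ entries are not repeats. The $x$th repeat can count towards $\tau$ only if, for each of the first $x$ repeats, the preceding entry of its group was empty. These are $x$ distinct boxes, so the probability is at most $(1-1/r)^x$.

Each list therefore contributes less than $2r$ to $E\tau$, and so $2r(R+1)\ge r^2/2$. ∎

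## 4 Sufficient conditions for computation in polynomial time

The input consists of the costs, the prize distributions, and the values of $f_1,\dots,f_n$ at the possible prizes. All are rational. A policy may sample from explicitly given rational distributions.

**Theorem 3.** *Fix $\epsilon>0$, $\Gamma$ and $d$. Given boxes as in Section 1.2 and a $(\Gamma,d)$-regular utility, one can compute in polynomial time a randomized policy with payoff at least $(1-\epsilon)\mathrm{OPT}$. The policy runs in polynomial time and is a lottery over policies with $O(\epsilon^{-7})$ revisions.*

The proof replaces the skeleton by a tree of bounded size.

**Definition 4.** A *plan* is a rooted tree. Each node $v$ has a state $s^v$, which is zero at the root, and a set $B_v$ of methods, which is empty at the leaves.

The edges out of an internal node carry probabilities summing to one. One edge has label $0$, and the others have labels in $J$ exceeding $s^v_K$. A child's state consists of the $K$ greatest among its parent's state and the edge's label. On any path, no box occurs twice and at most $L$ labels are nonzero.

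Let $\nu_v(j)$ be the total probability of the edges out of $v$ with label at least $j$. We require $|B_v|\le1$ whenever $\nu_v(1)>\epsilon$. The plan has *tolerance* $\sigma$ if
$$\sum_{a\in B_v}p_a(j)\le\nu_v(j)+\sigma\qquad\text{for all $v$ and all $j\in J$ with } j>s^v_K.\tag{7}$$

A random path from the root to a leaf defines a run, whose steps are the pairs $(a,s^v)$ with $a\in B_v$. Expectations for a plan refer to this run. Put $Z=Q+2M+2$ and
$$\Phi=g-h+G_1(\Lambda)-H_1(\lambda^2\Lambda).$$
The next three lemmas assume that $u$ is $(\Gamma,d)$-regular. They are proved in Appendices E–G.

**Lemma 5.** *There are integers $D,W$, computable from $\epsilon,\Gamma,d$, for which the following holds with $\sigma=\epsilon/(4D(D+1)Z)$. Some plan of depth at most $D$ and tolerance $\sigma$ has $E\Phi\ge\mathrm{OPT}-16\epsilon$. Each of its nodes has at most $W+1$ children, and its probabilities are multiples of $\sigma/W$.*

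**Lemma 6.** *In polynomial time one can construct, and sample from, a lottery over plans of depth at most $D$ and tolerance $2\sigma$ for which $E\Psi_3\ge\mathrm{OPT}-20\epsilon$.*

**Lemma 7.** *Every plan of depth at most $D$ and tolerance $2\sigma$ yields a policy whose $E\Psi_3$ is at least that of the plan, less $5\epsilon$. The policy runs in time polynomial in the input and the plan. Once its private randomness is fixed, it makes at most $L$ revisions apart from a final stop.*

*Proof of Theorem 3.* Lemmas 6 and 7 give a policy with $E\Psi_3\ge\mathrm{OPT}-25\epsilon\ge0$. Lemma 4 converts it into one with payoff at least $\mathrm{OPT}-34\epsilon\ge(1-374\epsilon)\mathrm{OPT}$. Revisions are counted as in Theorem 1. Finally rescale $\epsilon$. ∎

Every rank-separable utility is close to a regular one, which gives the following.

**Corollary 1.** *Fix $\epsilon>0$. For every rank-separable utility one can compute in polynomial time a randomized policy whose payoff is at least $(1-\epsilon)E_\pi[u]-E_\pi[\mathrm{cost}]$ for every policy $\pi$.*

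*Proof.* Put $\tilde w_{jk}=\sum_{k'\ge k}w_{jk'}/k'$. Let $u'$ be given by (1) with weights $w'=\lambda w+\epsilon\tilde w$. Passing from $w$ to $\tilde w$ replaces $\min\{N,k\}$ by the average of $\min\{N,k'\}$ over $k'\le k$. Hence $\lambda u\le u'\le u$.

Fix $j$. Let $t(k),\tilde t(k),t'(k)$ be the sums over $\ell\le k$ of $\ell w_{j\ell},\ \ell\tilde w_{j\ell},\ \ell w'_{j\ell}$. Then $t\le2\tilde t$. Also $\tilde t(2k)\le4\tilde t(k)$, because $\tilde w_{jk}$ is nonincreasing in $k$. Therefore
$$t'(2k)\le8\tilde t(k)\le(8/\epsilon)\,t'(k).$$
The number $t'(k)$ is the increment of $T_k$ over $[\theta_{j-1},\theta_j]$ for the utility $u'$. So $u'$, interpolated linearly between prize values, is $(8/\epsilon,0)$-regular.

Theorem 3 applied to $u'$ gives a payoff of at least $\lambda(\lambda E_\pi[u]-E_\pi[\mathrm{cost}])$. Rescale $\epsilon$. ∎

So regularity is not needed for an approximation scheme on instances where an optimal policy spends at most a fixed fraction, less than one, of its expected utility on costs.

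### 4.1 Applications

Let $u$ be $(\Gamma,d)$-regular, let $k$ be part of the input, and put $C_0=f_1(\theta_m)$. By Example 1, the functions
$$f'_\ell(x)=f_\ell((x-1)^+)+C_0\min\{x,1\}\mathbf 1[\ell\le k]$$
define a $(\Gamma,d+1)$-regular utility. Theorem 3 gives an approximation scheme for each of the following problems.

**Search without recall.** Each prize must be accepted or refused on sight. At most $k$ may be accepted, and $u$ is applied to those. The case $k=1$ is the problem raised at the end of [14].

The value of accepting a prize is nondecreasing in its size, and the value of refusing does not depend on its size. So threshold rules are optimal. If box $i$ has prize $X$, give it one method for each threshold $t$ in the support of $X$. This method costs $c_i+C_0P(X\ge t)$. It yields $X+1$ if $X\ge t$, and $0$ otherwise.

Under $f'$, payoffs agree with the original ones up to the $k$th acceptance. After that no method has positive expected net value, so any policy may be stopped there without loss.

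**A limit of $k$ openings.** Add $1$ to each prize and $C_0$ to each cost, and use $f'$. The same argument applies.

**Optional inspection.** Let $f_\ell(x)=\beta_\ell x$, and suppose a box may be assigned to a position without being opened. Give each box a second method, which is free and yields its mean prize with certainty. The weights $\beta_\ell=\mathbf 1[\ell\le k]$ give the problem of [4]. Exact optimization is NP-hard already for $k=1$ [9].

## 5 Conclusions

The negative theorem of Olszewski and Weber concerns exact optimality. If a small loss is allowed, part of the simplicity of Weitzman's solution survives throughout their class. Pandora can follow a list, and the number of times she must rewrite it depends only on the accuracy she wants.

Two questions remain. We have not found a polynomial-time scheme with a guarantee relative to the net payoff for utilities that are not regular. We also do not know the true exponent, between $1/3$ and $7$, for the number of revisions. The degree of the polynomial in Theorem 3 is very large, so the algorithm is not a practical one.

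# Appendix

## A Proof of Lemma 1

The upper bound follows from (2) and (3). At the saddle point we have $U=\sum_az_ab_a+\sum k\gamma_{jk}$, together with
$$z_a>0\Rightarrow b_a\ge0,\qquad\gamma_{jk}>0\Rightarrow\mu(j)\ge k,\qquad\omega_{jk}>0\Rightarrow\mu(j)\le k.$$

Visit the boxes in order. At box $i$, select method $a$ with probability $z_a/6$, and select none with the remaining probability. Let $N_i$ count all the prizes, real or imaginary, drawn before box $i$. Call box $i$ *safe* if $N_i(j)<k$ whenever $\omega_{jk}>0$. Really use the selected method if the box is safe, and otherwise draw an imaginary prize. The last sum in (3) is then always zero.

A sum of independent indicators with mean at most $k/6$ reaches $k$ with probability at most $(k/6)^k/k!$. For each $k$, only the least $j$ with $\omega_{jk}>0$ needs checking. So a box is unsafe with probability at most
$$\sum_{k\ge1}\frac{(k/6)^k}{k!}\le\frac1e\sum_{k\ge1}(e/6)^k<\frac13.$$

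Harris's inequality [12] says that two events which are both decreasing in a family of independent real random variables are positively correlated. Hence
$$P(\text{box $i$ is safe and }N_i(j)<k)\ge\tfrac23P(N_i(j)<k).$$
The real counts are at most $N_i$. Summing the expected increments of (3), the payoff is at least
$$\frac23\Big(\frac16\sum_az_ab_a+\sum_{j,k}\gamma_{jk}E\min\{N_{n+1}(j),k\}\Big).$$

If $\gamma_{jk}>0$, then $N_{n+1}(j)$ has mean at least $k/6$. Reduce its success probabilities until the mean equals $k/6$. By Markov's inequality, each trial is then preceded by fewer than $k$ successes with probability at least $5/6$. So $E\min\{N_{n+1}(j),k\}\ge5k/36$, and the payoff is at least $10U/108\ge U/11$. ∎

## B Proof of Lemma 2

Fix $j$, and put $\tau=\epsilon/4$ and $x_t=\tau[V'_t(j)-(1-\epsilon/2)V_t(j)]$. We have $e^{x_t}\le1+x_t+x_t^2$ and $x_t^2\le\tau^2[V_t(j)+V'_t(j)]$. Therefore
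$$E[e^{x_t}\mid\mathcal F_{t-1}]\le1+(2\tau^2-\tau\epsilon/2)\,E[V_t(j)\mid\mathcal F_{t-1}]=1.$$
So $Y_j=V'(j)-(1-\epsilon/2)V(j)$ satisfies $Ee^{\tau Y_j}\le1$.

Since $x^+\le e^{\tau x}/(e\tau)$, it follows that $E(V'(j)-V(j))^+\le2/\epsilon$. By (2), $\sum_{j,\,k>K}\gamma_{jk}\le1/K\le\epsilon^2/2$. This proves the first inequality.

For the second, put $R_{jk}=(V'(j)+3-\max\{V(j),k+1\})^+$. Then $R_{jk}\le(Y_j+3-\epsilon k/2)^+$, and so
$$ER_{jk}\le(4/\epsilon)\,e^{-\epsilon^2k/8}.$$
Let $j_k$ be the least $j$ with $\sum_{j'\le j}\omega_{j'k}\ge M$. If there is none, put $j_k=m+1$ and let $V$, $V'$ and $R$ vanish at that level. We claim that
$$\bar H(V'+1)\le\bar H(V)+\sum_{k>K}\Big(MR_{j_kk}+\sum_{j<j_k}\omega_{jk}R_{jk}\Big).\tag{8}$$
There are three cases.

- If $V(j_k)\ge k+1$ for some $k>K$, then $\bar H(V)=M$, because $V$ is nonincreasing.
- Otherwise, if $V'(j_k)+1>k$ for some $k>K$, then $R_{j_kk}\ge1$.
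- Otherwise all terms of $H_1(V'+1)$ with $j\ge j_k$ vanish. The rest obey $(V'(j)+1-k)^+\le(V(j)-k)^++R_{jk}$.

This proves (8). The sum in (8) has expectation at most
$$2M\sum_{k>K}(4/\epsilon)e^{-\epsilon^2k/8}\le64\epsilon^{-4}e^{-\epsilon^2K/8}\le\epsilon.\qquad∎$$

## C Proof of Lemma 3

Start with an optimal policy. By (4) and Lemma 1, $E[H_0+H_1(N)]\le1$.

Let $a_t$ be its $t$th method, and let $I_t(j)$ indicate that the $t$th prize has level at least $j$. All profiles are taken to be zero after stopping. Apply Lemma 2 to $(V_t,V'_t)=(I_t,\lambda p_{a_t})$ and to $(p_{a_t},\lambda I_t)$. This gives
$$E\bar H(\lambda\Lambda)\le EH_1(N)+\epsilon\le2,\qquad EG_1(\Lambda)\ge EG_1(N)-2\epsilon.$$
With (4) we obtain
$$E\Psi_1=E[G_0+G_1(\Lambda)]-E[h+\bar H(\lambda\Lambda)]\ge\mathrm{OPT}-4\epsilon.\tag{9}$$

Next we count changes of state. Each value in $J$ can cause at most $K$ of them. Let $n_0=KM(M+1)$. If $|J|\le n_0$, there are at most $Kn_0=L-1$ changes.

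Otherwise let $j^*$ be the $n_0$th smallest member of $J$. The weights $w_{jk}$ with $j\le j^*$ and $k\le K$ total at least $M+1$. The corresponding $\gamma_{jk}$ total at most $1$, so the corresponding $\omega_{jk}$ total at least $M$. Thus $N(j^*)>K$ implies $H_0\ge M$, which has probability at most $\epsilon$. When $N(j^*)\le K$, there are again at most $K(n_0-1)+K=L-1$ changes.

Stop the policy at the $L$th change, after which $Eq\le L$. Also stop it just before any step that would violate (6). By Markov's inequality, these four stopping rules act with probabilities at most $\epsilon,\epsilon,\epsilon$ and $2\epsilon$. Stopping lowers $G_0+G_1(\Lambda)$ by at most $1$ and does not raise $h+\bar H(\lambda\Lambda)$. So the value in (9) falls by at most $5\epsilon$.

Finally, maximize $E\Psi_1$ over all policies that obey the four stopping rules. The objective and the constraints depend only on the history of methods and states. The law of the next state depends only on the current state and method. Backward induction therefore gives a deterministic maximizer that depends only on the history of states. ∎

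## D Proof of Lemma 4

First ignore the stopping test, and mark real quantities with primes. The real state never exceeds the simulated one. So $EG'_0\ge\lambda^{\rho+1}Eg$ and $EH'_0\le Eh$.

Let $I'_t$ be the indicator profile of the real prize at step $t$, or zero if the prize is imaginary. Apply Lemma 2 to $(I'_t,\lambda^{\rho+2}p_{a_t})$ and to $(\lambda^\rho p_{a_t},I'_t)$. We get
$$EG_1(N')\ge\lambda^{\rho+2}EG_1(\Lambda)-\epsilon,\qquad E\bar H(N'+1)\le E\bar H(\lambda^\rho\Lambda)+\epsilon\le2.$$
The last step uses $E\Psi_\rho\ge0$ and $E[g+G_1(\Lambda)]\le1$.

Now restore the test. A prize raises each count by at most one. So the final real value of $H_1$ is at most $\bar H(N'+1)$, where $N'$ still denotes the final counts without the test. The test acts with probability at most $2/M$, and it then lowers $G'_0+G_1(N')$ by at most $1$. By (4), the payoff is at least $E\Psi_\rho-(\rho+6)\epsilon$. ∎

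## E Proof of Lemma 5

For a set $B$ of steps, let $\Lambda_B$ be the sum of their profiles $p_a$. Regularity is used only in the next lemma.

**Lemma 8.** *There is an integer $D_0$, computable from $\epsilon,\Gamma,d$, such that no run of the skeleton contains more than $D_0$ disjoint sets $B$ with $H_1(Q\Lambda_B)>1$.*

*Proof.* Put $T(j,x)=\sum_{k\le x}kw_{jk}$. For $k<n$, $T(j,k)$ is the increment of $T_k$ over $[\theta_{j-1},\theta_j]$. For $k\ge n$ it is constant in $k$ and at most that increment. So $T(j,2k)\le\Gamma T(j,k)$ for every $j$ and every power of two $k$, apart from at most $d$ *exceptional* powers.

Fix a run and a family of disjoint sets of its steps. Call the pair $(j,k)$ *low* if $k\le\Lambda(j)/4$. A low pair has $\Lambda(j)\le2(\lambda\Lambda(j)-k)$. Also, (5) and (6) give $h\ge\sum_{j,\,k\le K}\omega_{jk}(\Lambda(j)-Q)^+$. Hence (6) implies
$$\sum_{\text{low},\ k>K}\omega_{jk}\Lambda(j)\le2M,\qquad\sum_{\text{low},\ k\le K,\ \Lambda(j)\ge2Q}\omega_{jk}\Lambda(j)\le2M.$$
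Together with (2), these give
$$\sum_{j:\,\Lambda(j)\ge2Q}T(j,\Lambda(j)/4)\le1+M.\tag{10}$$

Summed over the family, the $(j,k)$ term of $H_1(Q\Lambda_B)$ is at most $Q\omega_{jk}\Lambda(j)$. It is zero if $k\ge Q\Lambda(j)$. So the low pairs contribute at most $2QM$ in all.

Call a level $j$ *ordinary* if $\Lambda(j)\ge2Q$ and no exceptional power lies in $[\Lambda(j)/8,\,Q\Lambda(j)]$. At an ordinary level, the pairs that are not low contribute at most
$$4Q\,T(j,Q\Lambda(j))\le4Q\,\Gamma^{\lceil\log_2(8Q)\rceil}\,T(j,\Lambda(j)/4).$$
Here we have doubled repeatedly, starting from the largest power of two not exceeding $\Lambda(j)/4$. By (10), all the pairs considered so far contribute at most a constant $C_1(\epsilon,\Gamma)$. So they contribute more than $1$ for at most $C_1$ sets $B$.

The other levels are covered by at most $d+1$ groups. In each group let $j_0$ be the lowest level, so that $\Lambda_B(j_0)\ge\Lambda_B(j)$ throughout the group. Consider a pair in the group that is not low and has a positive term for $B$.

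- In the group with $\Lambda(j)<2Q$, this requires $\Lambda_B(j_0)>1/Q$. At most $2Q^2$ sets can satisfy that.
- In the group with $k^*/Q\le\Lambda(j)\le8k^*$, where $k^*$ is exceptional, it requires $\Lambda_B(j_0)>k^*/(4Q^2)$. At most $32Q^2$ sets can satisfy that.

So we may take $D_0=\lceil C_1\rceil+2Q^2+32Q^2d$. ∎

*Proof of Lemma 5.* Define, in this order,
$$\xi=\frac{\epsilon}{(Q+L)Z},\qquad W=ZQ,\qquad C_2=2\Big(Q+2+\frac Q\xi+MQ+D_0+L+1\Big),$$
$$\kappa=\frac\epsilon{C_2W},\qquad D=C_2\kappa^{-Q}.$$

View the skeleton as a tree of steps. A *strand* begins at the root or just after a change of state. It consists of the steps that would be taken if the state never changed again.

The *worth* $\phi_t$ of a step $t$ is the amount it adds to $g+G_1(\Lambda)$. The total worth of a run is at most $Q+2$ by (5) and (6), and its expectation is at most $1$. Since $G_1$ is a sum of concave functions of single coordinates,
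$$\text{any subset of the steps of a run has $g+G_1(\Lambda)$ at least its total worth.}\tag{11}$$

(i) *Choosing a scale.* Suppose the state changes at step $t$ of a strand. Suppose a subsequent step uses a box which also occurs, perhaps with another method, at step $t'>t$ of the abandoned strand. We say that the subsequent step has *distance* $\phi_{t+1}+\dots+\phi_{t'}$ from that change, the worths being taken along the abandoned strand.

Call a step *awkward* for $\eta$ if one of its distances lies in $(\kappa\eta,\eta]$. A step has at most $L$ distances. So it is awkward for at most $L$ of the $Q$ values $\eta=1,\kappa,\dots,\kappa^{Q-1}$. Fix one of these values for which the expected total worth of the awkward steps is at most $L/Q=\epsilon$.

The *score* of a run is $\Psi_1$ less the worth of its awkward steps. Scores lie in $[-2M,Q+2]$, an interval of length $Z$. The expected score is at least $\mathrm{OPT}-10\epsilon$.

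(ii) *Cutting into blocks.* Cut each strand into consecutive blocks. Start a block with one step, and extend it for as long as the extended block $B$ satisfies
$$\sum_B\phi_t\le\eta,\qquad\sum_Bq_a(s)\le\xi,\qquad\sum_Bh_a(s)\le1/Q,\qquad H_1(Q\Lambda_B)\le1.\tag{12}$$
Every block with more than one step satisfies (12). The union of two consecutive blocks violates it.

A run meets at most $L+1$ strands. On each, pair off the blocks that the run completes. By (6), Lemma 8 and the bound on total worth, there are at most $(Q+2)/\eta+Q/\xi+MQ+D_0$ pairs. So the run meets at most $C_2/\eta\le D$ blocks.

Form a tree whose internal nodes are the blocks. From a block there is an edge with label $0$ to the next block of its strand. For each step $t$ of the block and each possible rounded prize $y>s_K$, there is also an edge $(t,y)$, with label $y$, to the first block of the new strand. An edge leads to a leaf if no block follows. Give the edges their probabilities under the skeleton, and give each leaf the score of its run.

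(iii) *Simplifying the probabilities.* Reset the probability of the edge $(t,y)$ to the probability that the method at step $t$ yields rounded prize $y$. Give the remaining probability to the edge labelled $0$. Now (7) holds with tolerance zero.

Nothing changes at a block with one step. At any other block, with $q_B=\sum_Bq_a(s)$, the change in total variation is at most $q_B^2\le\xi q_B$. These numbers $q_B$ sum to at most $Q+L$ on any path. So the expected score falls by at most $\xi(Q+L)Z=\epsilon$.

(iv) *Pruning.* Work upwards from the leaves. At each node, sort the edges with nonzero labels into $W$ classes according to the expected score of their pruned subtrees, each class spanning an interval of length $1/Q$. In each class keep just one edge with the greatest label, and give it the probability of the whole class.

This preserves (7). By induction, a subtree with at most $\ell$ nonzero labels on each path loses at most $\ell/Q$ in expected score. So the total loss is at most $\epsilon$.

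Next round the probabilities of the kept edges with nonzero labels down to multiples of $\sigma/W$, and give the excess to the edge labelled $0$. The tolerance becomes $\sigma$, and the loss is at most $D\sigma Z\le\epsilon$. The expected score is now at least $\mathrm{OPT}-13\epsilon$.

(v) *Removing repeated boxes.* The blocks on a path to a leaf contain that leaf's run and at most $L$ *remainders*. A remainder is the part after step $t$ of a block that the path leaves by an edge $(t,y)$.

Make two kinds of deletion, leaving the edges and states unchanged. First, delete every awkward step from its block. Second, for each kept edge $(t,y)$, delete from the block it leaves all steps $t'>t$ with $\phi_{t+1}+\dots+\phi_{t'}\le\kappa\eta$.

Suppose a box occurred twice on a path. The skeleton never uses a box twice, so the earlier occurrence lay in a remainder. By (12), the later occurrence had distance at most $\eta$ from the corresponding change. If that distance was at most $\kappa\eta$, the earlier occurrence has been deleted. Otherwise the later one was awkward and has been deleted.

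Deletions preserve (7), and any block with more than one step has $\nu_v(1)\le\xi\le\epsilon$. We therefore have a plan with tolerance $\sigma$.

(vi) *The value of the plan.* Fix a path. Deletions of the second kind remove worth at most $(C_2/\eta)\,W\kappa\eta=\epsilon$. By (11), the plan's $g+G_1(\Lambda)$ is at least the worth of the run's non-awkward steps, less $\epsilon$.

The remainders add at most $L/Q=\epsilon$ to $h$. Let $\Lambda$ refer to the skeleton's run, and let $B_1,\dots,B_L$ be the remainders, some perhaps empty. Since $\lambda+L/Q=1$, convexity and (12) give
$$H_1\Big(\lambda^2\Big(\Lambda+\sum_i\Lambda_{B_i}\Big)\Big)\le\lambda H_1(\lambda\Lambda)+\frac1Q\sum_iH_1(Q\Lambda_{B_i})\le H_1(\lambda\Lambda)+\epsilon.$$
By (6), $H_1(\lambda\Lambda)=\bar H(\lambda\Lambda)$. So on every path $\Phi$ is at least the score less $3\epsilon$, and $E\Phi\ge\mathrm{OPT}-16\epsilon$. ∎

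## F Proof of Lemma 6

Let $\zeta\in(0,1/2]$ be a constant chosen below. Enumerate all trees, labels and probabilities allowed by Definition 4 and Lemma 5. For each node $v$, enumerate also a set $F_v$ of methods:

- If $\nu_v(1)>\epsilon$, then $F_v$ is a guess for $B_v$ and has at most one member.
- Otherwise $F_v$ is a guess for the members of $B_v$ with $q_a(s^v)>\zeta$. By (7) there are at most $2/\zeta$ of them.

There are polynomially many guesses.

For each guess, introduce variables $z_{va}\ge0$ for the membership of $a$ in $B_v$. Set $z_{va}=1$ for $a\in F_v$. For other $a$, set $z_{va}=0$ if $\nu_v(1)>\epsilon$ or $q_a(s^v)>\zeta$. Require the variables of each box to sum to at most one on each path, and impose (7) with tolerance $\sigma$.

The quantities $g,h,\Lambda$ of each path are linear in $z$. So $E\Phi$ is concave and piecewise linear, and it can be maximized by a linear program of polynomial size. By Lemma 5, the best guess has value at least $\mathrm{OPT}-16\epsilon$.

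To round this solution, take each box in turn. Lay out consecutive subintervals of $[0,1]$ with lengths $z_{va}$, starting each node's intervals where its parent's end. Draw one uniform point for the box, independently of the other boxes. Put $a$ in $B_v$ if the point lies in the corresponding interval. No box occurs twice on a path, and the expectations of $g$ and $h$ are preserved.

For a fixed path, let $\Lambda$ and $\Lambda'$ be the fractional and rounded sums. Lemma 2, with one time step per box, gives
$$EG_1(\Lambda')\ge G_1(\Lambda)-2\epsilon,\qquad E\bar H(\lambda^3\Lambda')\le H_1(\lambda^2\Lambda)+\epsilon.$$
So the rounded plan has $E\Psi_3\ge\mathrm{OPT}-19\epsilon$.

Say that rounding *fails* if (7) does not hold with tolerance $2\sigma$. At each node, $\nu_v$ takes at most $W+1$ values, and the left side of (7) is nonincreasing in $j$. So only $W+1$ levels need checking. At each of these, the left side is a sum of independent terms with total mean at most $2$, and every nonconstant term is at most $\zeta$. Its variance is therefore at most $2\zeta$. The number of nodes is bounded, so by Chebyshev's inequality we may choose $\zeta$ to make the failure probability at most $\epsilon^2/(3D+2)^2$.

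On failure, use the empty plan. By (5), on each path
$$\Psi_3\le2+\sum_v\sum_{a\in B_v}q_a(s^v),$$
and each inner sum has second moment at most $5$. By the Cauchy–Schwarz inequality, the replacement loses at most $\epsilon$. ∎

## G Proof of Lemma 7

At node $v$, use the methods of $B_v$ in a fixed order until one yields a rounded prize exceeding $s^v_K$. Let $Y$ be that rounded prize, or $0$ if there is none. By (7), $P(Y\ge j)\le\nu_v(j)+2\sigma$ for all $j\ge1$.

If the top $2\sigma$ of the probability mass of $Y$ is moved to zero, the result is stochastically dominated by the label of a random edge. So, using $Y$ and private randomness, we can draw an edge with exactly the planned probabilities whose label is at least $Y$ except with probability $2\sigma$. In the exceptional case, stop. Otherwise follow the edge.

Once the private randomness is fixed, a revision is needed only when $Y>0$. Each such event leads to a nonzero label or to a stop. This gives the bound on revisions.

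Until a stop, the true state is at most $s^v$ in every coordinate. Hence each method used has $g_a$ no smaller, and $h_a$ no larger, than planned. Continue the walk through the tree in imagination after a stop, so that the path has exactly its planned law. The methods used are a subset of those planned. So $h$ and $\bar H(\lambda^3\Lambda)$ are no larger than planned.

Give each planned step its worth, as in Appendix E, and let $\mathcal G$ be the plan's expected total worth. Apart from stops, each method of a node that is reached is used with probability at least $1-\epsilon-2\sigma\ge1-2\epsilon$. A stop has probability at most $2D\sigma$. By (5) and (7), the worth of a path is at most $2D+2$.

By (11), the policy therefore has
$$E[g+G_1(\Lambda)]\ge(1-2\epsilon)\mathcal G-\epsilon.$$
The left side is at most $1$, so $\mathcal G\le2$. The loss relative to the plan is at most $5\epsilon$. ∎
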